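# Compressed Sensing using Generative Models and Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bora, Jalal, Price and Dimakis proved that about $k\log L$ Gaussian measurements give $\ell_2/\ell_2$ recovery of a vector near the range of an $L$-Lipschitz generator $G:\mathbb R^k\to\mathbb R^n$. We show that their least squares decoder needs about $k\log L$ random bits, for any distribution of matrices chosen without knowledge of $G$. We then remove this cost by changing the decoder. For constant failure probability, and noise independent of the matrix, an explicit matrix built from $O(\log^2 n)$ random bits gives the same guarantee from the same optimal order of measurements, for every generator. With $n^\gamma$ times as many measurements, for any fixed $\gamma>0$, $O(\log n)$ bits suffice, which is optimal.

## 1 Introduction

In compressed sensing, a vector $x^*\in\mathbb R^n$ must be estimated from
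$$y=Ax^*+\eta,$$
where $A$ has $m<n$ rows and $\eta$ is noise. Bora et al. [3] proposed using the range of a generative model $G$ as the prior knowledge that makes this possible. Suppose $G$ is $L$-Lipschitz, $A$ is Gaussian with $m=O(k\log\frac{Lr}{\delta})$ rows, and $\hat z$ minimizes $\|y-AG(z)\|$ over $\|z\|\le r$. They showed that, with high probability,
$$\|G(\hat z)-x^*\|\le 6\min_{\|z\|\le r}\|G(z)-x^*\|+3\|\eta\|+2\delta. \tag{1}$$
For ReLU networks of depth $d$, they removed $r$ and $\delta$ using $O(kd\log n)$ rows.

The order of $m$ in (1) cannot be improved [11, 13]. We improve the other resource that the theorem consumes, which is randomness. The matrix is drawn without knowledge of $G$, so the measurements can be taken before the generator is trained. No deterministic matrix has this property, since the range of $G$ could lie in its kernel. Known arguments take a union bound over exponentially many points of the range. Even with derandomized Johnson–Lindenstrauss (JL) matrices, they spend a number of random bits at least proportional to the number of measurements.

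**Our Contributions:** We show that polylogarithmically many bits suffice, whatever the latent dimension, depth or Lipschitz constant.

A *sampler* is a polynomial-time algorithm that maps a seed of uniform bits to a matrix $A\in\mathbb R^{m\times n}$, with
$$\mathbb E\|Ax\|^2\le\|x\|^2\quad\text{for all }x.$$
The Gaussian matrices of [3] meet this normalization with equality. The sampler knows the numerical parameters but not $G$. A *decoder* knows $G$, the seed and $y$. Throughout, $0<p\le1/4$, and we assume that the stated $m$ is at most $n$.

**Theorem 1.1.** There is a sampler with $m=O(kd\log c+\log\frac1p)$ and seed length $O(\log^2n\cdot\log\frac1p)$ with the following property. Every $d$-layer ReLU network $G:\mathbb R^k\to\mathbb R^n$ with at most $c$ nodes per layer has a decoder such that, for every fixed $x^*$ and $\eta$, with probability at least $1-p$ its output $\hat z$ satisfies
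$$\|G(\hat z)-x^*\|\le4\min_{z\in\mathbb R^k}\|G(z)-x^*\|+\|\eta\|.$$

**Theorem 1.2.** Let $Lr\ge2\delta$. There is a sampler with $m=O(k\log\frac{Lr}\delta+\log\frac1p)$ and seed length $O(\log^2n\cdot\log\frac1p)$ with the following property. Every $L$-Lipschitz $G:\mathbb R^k\to\mathbb R^n$ has a decoder such that, for every fixed $x^*$ and $\eta$, with probability at least $1-p$ its output $\hat z$ satisfies
$$\|G(\hat z)-x^*\|\le4\min_{\|z\|\le r}\|G(z)-x^*\|+\|\eta\|+\delta.$$
Here and in Theorem 1.1, for any $\gamma\in(0,1)$, multiplying the bound on $m$ by $n^\gamma$ reduces the seed length to $O(\gamma^{-1}\log n\cdot\log\frac1p)$.

For constant $p$, one explicit list of $n^{O(\log n)}$ matrices therefore serves all generators with the given parameters. The next result shows that least squares cannot achieve this, and that no decoder can do much better.

**Theorem 1.3.** Let $A$ be drawn from a distribution supported on $D$ matrices in $\mathbb R^{m\times n}$, where $m,k<n$.

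(a) Suppose each matrix has rank at least $2$ and $D\le(Lr/8\delta)^k$. Then there are an $L$-Lipschitz $G$ and an $x^*$ such that, with $\eta=0$, every least squares solution violates (1) with probability one.

(b) Suppose $Lr>\delta\sqrt k$, and every $L$-Lipschitz $G$ has a decoder with the guarantee of Theorem 1.2. Then
$$D\ge\frac{k}{2p}\left\lfloor\frac{n-k}{m}\right\rfloor.$$

For example, take $k=\sqrt n$, $Lr/\delta=n$ and constant $p$. Least squares needs $\Omega(\sqrt n\log n)$ random bits, while we use $O(\log^2n)$. Part (b) gives a lower bound of $\Omega(\log n)$ bits whenever $k\le m\le n^{1-\Omega(1)}$. In that range the last assertion of Theorem 1.2 has optimal seed length for constant $\gamma$ and $p$. Part (b) also shows that the seed must grow with $\log\frac1p$.

The results have three limitations.

- The noise is arbitrary but must be independent of the seed. The proof in [3] also allows it to be chosen after $A$.
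- Our decoder enumerates a net, or the linear regions, of $G$. It takes exponential time, as exhaustive search for the least squares solution does. We make no claim about gradient descent, and the absolute constants are large.
- At the optimal order of $m$, a gap remains between $\log n$ and $\log^2n$ bits.

## 2 Our Algorithm

Vector norms are Euclidean, and $\mathbb E_u$ denotes a uniform average over the index $u$. We treat both kinds of generator through one notion.

**Definition 1.** A set $S\subseteq\mathbb R^n$ has *complexity at most $H$* if it is a union of $K$ nonempty closed convex polyhedra, called *pieces*, each of dimension at most $H-\ln K$.

**Parameters.** Fix $H\ge1$, an integer $\rho\ge2$, and a large absolute integer constant $C$. The main case is $\rho=2$. Set $\varepsilon=10^{-5}$, $\alpha=1.2\cdot10^{-4}$, and
$$h=\lceil H+\ln(1/p)\rceil,\quad a=C\rho h,\quad \tau=4a,\quad m=C\rho\tau,\quad q=2\lceil\log_\rho(4\tau/p)\rceil.$$
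Let $R=\lceil C\ln(1/p)\rceil$, and let $b\ge1$ be the least power of two with $Rb\ge Ch$. Since $R\le Ch$, we have $Rb\le2Ch$.

Let $n'=n+m$, and let $N=2^\ell$ be the least power of two with $N\ge10^4(n')^{10}$. We identify $[N]$ with $\{0,1\}^\ell$. Put $\lambda=\ell\lceil\ell/\ln\rho\rceil$. We use sets $I_1,\dots,I_b\subseteq[\lambda]$, each of size $\ell$, such that
$$\sum_{j<i}2^{|I_i\cap I_j|}\le\rho b\quad\text{for all }i. \tag{2}$$
These are the weak designs of [16]. Appendix A.1 recalls their construction.

**The sampler.**

1. Draw a matrix $\Xi\in\{\pm1\}^{N\times n'}$ whose entries are $4q$-wise independent uniform signs. For $v\in\mathbb R^{n'}$ and $u\in[N]$, write $g_v(u)=(\Xi v)_u$.

2. For each $\nu\in[R]$, independently draw uniform $\theta_\nu\in\{0,1\}^\lambda$ and $i_\nu\in[b]$. *Block $\nu$* is the sequence of row indices $\theta_\nu|_{I_1},\dots,\theta_\nu|_{I_b}$. Let $\theta_\nu[u]$ be $\theta_\nu$ with its bits in $I_{i_\nu}$ overwritten by $u$. Define
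$$T_\nu=\{\theta_\nu|_{I_j}:j\le b\}\cup\{\theta_\nu[u]|_{I_j}:j<i_\nu,\ u\in[N]\}.$$
Let $T_0$ consist of the first $a$ row indices, and let $T=T_0\cup T_1\cup\dots\cup T_R$.

3. Write the rows of $\Xi$ indexed by $T$ as $[\,U\mid Q\,]$, where $U$ has $n$ columns and $Q$ has $m$. If $QQ^\top\succeq\frac m2I$, output
$$A=4Q^\top(QQ^\top)^{-1}U.$$
Otherwise output $A=0$. In that case the decoder returns any point of $S$.

Step 3 turns the measurement noise into additional coordinates of the signal. Put $\tilde x=(x^*,\eta/4)\in\mathbb R^{n'}$ and $f=g_{\tilde x}$. Then
$$Qy/4=Ux^*+Q\eta/4=(f(u))_{u\in T}. \tag{3}$$
So the decoder sees the restriction to $T$ of a function $f$ that does not depend on $T$. We identify $S$ with $S\times\{0\}\subseteq\mathbb R^{n'}$. When there is no noise, one can measure with the sign matrix $U$ directly.

**The decoder.**

1. *Candidates.* For each piece $P$, choose $s_P\in P$ minimizing $\frac1a\sum_{u\in T_0}(f(u)-g_s(u))^2$ over $s\in P$. Call the minimum $\sigma_P^2$. It is attained because linear images of polyhedra are closed. Define the *test*
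$$\psi_P(u,t)=\min\left\{\frac{(t-g_{s_P}(u))^2}{10^4\sigma_P^2},\,1\right\}.$$
If $\sigma_P=0$, let $\psi_P(u,t)$ be the indicator of $t\ne g_{s_P}(u)$.

2. *Predictor.* Given a history $(u_1,t_1),\dots,(u_{j-1},t_{j-1})$ and a query $u_j$, define recursively
$$w_{P,j}=\exp\Big(\frac\varepsilon4\sum_{i<j}\big[\psi_P(u_i,\pi_i)-\psi_P(u_i,t_i)\big]\Big),\qquad \pi_j\in\arg\min_{t\in\mathbb R}\sum_Pw_{P,j}\,\psi_P(u_j,t).$$
The prediction is $\pi_j$, with ties broken by a fixed rule. The minimum exists because the objective is lower semicontinuous and constant outside a bounded interval.

3. *Completion.* For $\nu\in[R]$ and $u\in[N]$, form the history consisting of blocks $1,\dots,\nu-1$ followed by the indices $\theta_\nu[u]|_{I_j}$ for $j<i_\nu$, all labelled by $f$. Let $\hat f_\nu(u)$ be the prediction for the query $u$. Every index in this history lies in $T$, so (3) supplies the labels.

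4. *Selection.* Output a candidate $\hat x\in\{s_P\}$ minimizing the trimmed error
$$\operatorname{err}(s)^2=\min_{\substack{E\subseteq[R]\times[N]\\|E|\le\alpha RN}}\ \frac1{RN}\sum_{(\nu,u)\notin E}\big(\hat f_\nu(u)-g_s(u)\big)^2.$$

## 3 Related Work

One line of work studies the measurements needed for generative priors. Kamath, Karmalkar and Price [11] and Liu and Scarlett [13] proved lower bounds matching [3] for Lipschitz generators. Jalal et al. [10] analyzed posterior sampling for general priors with Gaussian measurements. Adcock, Cardenas and Dexter [1] treated general random linear samples, and Scott, Plan and Yılmaz [18] treated sigmoid output layers. These works do not aim at short seeds.

A second line derandomizes the JL lemma, which is the property of Gaussian matrices used in [3]. A net of $e^H$ points calls for JL failure probability $e^{-\Theta(H)}$. At that level, the explicit family of Kane, Meka and Nelson [12] uses $O(\log n+H\log H)$ bits. This is the best earlier explicit bound we know for our problem. By Theorem 1.3(a), no improvement in JL families can bring least squares below $\Omega(H)$ bits.

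Our main tool comes from a third line. Trevisan [20] built extractors from the Nisan–Wigderson generator [15], and Raz, Reingold and Vadhan [16] introduced weak designs. Ta-Shma, Umans and Zuckerman [19] observed that the advice used in the reconstruction argument is itself a lossless condenser. Our sets $T_\nu$ are their advice tables, and this is the closest earlier idea. Carmosino et al. [4] used the same reconstruction as a learning algorithm. For bit strings, condensers with logarithmic seed are known [8], as is universal compression with little randomness [2]. Those results concern exact strings over finite alphabets. Our measurements must be linear over $\mathbb R$, and every one of them is perturbed by model error and noise of unknown size.

We also use exponential weights with a Blackwell-type condition [6], martingale online-to-batch conversion [5], least trimmed squares [17], and the moment method for sketches with limited independence [7, 14].

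## 4 Theoretical Results

The analysis in [3] rests on the Set-Restricted Eigenvalue Condition, which asks $A$ to separate all distant pairs of points of $S$. A short seed cannot provide this, because $S$ may contain the origin together with a kernel vector of every possible matrix. We prove instead that the *unmeasured* values of $f$ can be predicted well enough to pass any one fixed test. Proofs of the lemmas are in Appendix A.

We first record the cost of the construction.

**Lemma 4.1.** The procedure of Section 2 is a sampler with $m=O(\rho^2h)$ and seed length $O(\log\frac1p\cdot\log^2n/\log\rho)$. It always has $|T|\le\tau$.

The number of pieces enters only through the next lemma. Because the lemma is deterministic, no random bits are spent on a union bound over pieces. It also applies to all tests at once, although their scales $\sigma_P$ may differ arbitrarily.

**Lemma 4.2.** If $M\ge\max\{1,16\varepsilon^{-2}\ln K\}$, then for every sequence $(u_j,t_j)_{j\le M}$ and every piece $P$,
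$$\frac1M\sum_{j\le M}\big[\psi_P(u_j,\pi_j)-\psi_P(u_j,t_j)\big]\le\frac\varepsilon2.$$

The indices within a block are strongly dependent, so Lemma 4.2 alone says nothing about a fresh index. The completion step supplies this link.

**Lemma 4.3.** Fix $\Xi$, $\tilde x$ and a piece $P$. With probability at least $1-p/4$ over $(\theta_\nu,i_\nu)_{\nu\le R}$,
$$\mathbb E_{\nu,u}\,\psi_P(u,\hat f_\nu(u))\le\mathbb E_u\,\psi_P(u,f(u))+\varepsilon. \tag{4}$$

We need three properties of the sign matrix.

**Lemma 4.4.** Fix a subspace $V\subseteq\mathbb R^{n'}$ of dimension at most $h$. Each of the following holds with probability at least $1-p/4$.

(a) For all $v\in\mathbb R^{n'}$, $\ 0.99\|v\|^2\le\mathbb E_ug_v(u)^2\le1.01\|v\|^2$ and $\mathbb E_ug_v(u)^4\le4\|v\|^4$.

(b) For all $v\in V$, $\ 0.99\|v\|^2\le\frac1a\sum_{u\in T_0}g_v(u)^2\le1.01\|v\|^2$.

(c) $QQ^\top\succeq\frac m2I$.

Finally, passing the test of one nearest piece is enough for recovery.

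**Lemma 4.5.** Let $P$ be a piece nearest to $\tilde x$, and let $V=\operatorname{span}(P\cup\{\tilde x\})$. If (4) holds for $P$, and (a), (b) and (c) hold, then $\|\hat x-\tilde x\|\le4\operatorname{dist}(\tilde x,S)$.

Together these give our general result.

**Theorem 4.6.** For every $S$ of complexity at most $H$, and every fixed $x^*$ and $\eta$, the decoder returns $\hat x\in S$ such that, with probability at least $1-p$,
$$\|\hat x-x^*\|\le4\operatorname{dist}(x^*,S)+\|\eta\|.$$

*Proof.* The piece $P$ and subspace $V$ of Lemma 4.5 do not depend on the seed. Also $\dim V\le\lfloor H\rfloor+2\le h$, since $\ln(1/p)>1$. By Lemma 4.4, and Lemma 4.3 applied conditionally on $\Xi$, the hypotheses of Lemma 4.5 hold with probability at least $1-p$. To finish, use $\|\hat x-x^*\|\le\|\hat x-\tilde x\|$ and $\operatorname{dist}(\tilde x,S)\le\operatorname{dist}(x^*,S)+\|\eta\|/4$. ∎

Theorems 1.1 and 1.2 follow by taking $S$ to be the range of $G$, or a net of it (Appendix A.6).

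## 5 Conclusion

The number of measurements needed for a generative prior grows with the complexity of the generator, but the number of random bits need not. For constant failure probability, $O(\log^2n)$ bits suffice at the optimal order of measurements, provided one gives up least squares.

Two questions remain open. Can $O(\log n)$ bits and the optimal order of measurements be achieved together? Can a polylogarithmic seed tolerate noise chosen after the matrix is seen?

## Appendix A

Let $C_0\ge1$ be the absolute constant of Lemma A.1 below. We have $q\le4+2\log_2(16Ch/p)=O(h\log C)$. We can therefore fix $C\ge36\varepsilon^{-2}$ large enough that
$$a\ge C_0\rho(h+q)\qquad\text{and}\qquad m\ge C_0\rho(\tau+q). \tag{5}$$
Since $m\le n$, each of $q,\rho,b,\tau$ is at most $n$. Also $n'\le2n$ and $\ell=\Theta(\log n)$.

### A.1 Proof of Lemma 4.1

*The design.* We follow [16]. Split $[\lambda]$ into $\ell$ groups of size $\lambda/\ell$, and let each $I_i$ contain one element of each group. Given the earlier sets, a uniform choice of $I_i$ has
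$$\mathbb E\,2^{|I_i\cap I_j|}=(1+\ell/\lambda)^\ell\le e^{\ell^2/\lambda}\le\rho\qquad(j<i).$$
Choosing the elements one at a time by conditional expectations gives (2) in deterministic polynomial time.

*The size of $T$.* As $u$ varies, $\theta_\nu[u]|_{I_j}$ takes $2^{|I_{i_\nu}\cap I_j|}$ values. So (2) gives $|T_\nu|\le(1+\rho)b$, and
$$|T|\le a+2(1+\rho)Ch\le4C\rho h=\tau.$$

*The seed.* Take a uniform polynomial of degree less than $4q$ over the field with $2^{\lceil\log_2(Nn')\rceil}$ elements. One bit of each of $Nn'$ of its values gives $\Xi$. This uses $O(q\log n)$ bits, and $q=O(\log(n/p)/\log\rho)$. The blocks use $R(\lambda+\log_2b)$ bits, and $\lambda=O(\log^2n/\log\rho)$. Both contributions are within the stated bound. Since $N$ is polynomial in $n$, all steps take polynomial time.

*The normalization.* If $A\ne0$, then
$$\|Ax\|^2=16(Ux)^\top(QQ^\top)^{-1}Ux\le32\|Ux\|^2/m.$$
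The set $T$ is independent of $\Xi$, so $\mathbb E\|Ux\|^2\le\tau\|x\|^2$. Finally, $32\tau\le m$. ∎

### A.2 Proof of Lemma 4.2

Put $\beta=\varepsilon/4$, and let
$$e_{P,j}=\psi_P(u_j,\pi_j)-\psi_P(u_j,t_j)\in[-1,1].$$
The choice of $\pi_j$ gives $\sum_Pw_{P,j}e_{P,j}\le0$, whatever $t_j$ is. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,
$$\sum_Pw_{P,j+1}\le\sum_Pw_{P,j}(1+\beta e_{P,j}+\beta^2)\le(1+\beta^2)\sum_Pw_{P,j}.$$
The initial total weight is $K$. Hence, for each $P$,
$$\beta\sum_{j\le M}e_{P,j}=\ln w_{P,M+1}\le\ln K+\beta^2M.$$
Dividing by $\beta M$ bounds the average by $\varepsilon/4+\varepsilon/4$. ∎

### A.3 Proof of Lemma 4.3

Fixing $\Xi$ and $\tilde x$ fixes $f$. Since $T_0$ is deterministic, it also fixes all the tests and the predictor. Write $\psi=\psi_P$ and $\mu=\mathbb E_u\psi(u,f(u))$.

Let $\mathcal F_{\nu}$ be generated by the first $\nu$ pairs $(\theta_1,i_1),\dots,(\theta_\nu,i_\nu)$. For $\theta\in\{0,1\}^\lambda$ and $i\in[b]$, consider the history made of blocks $1,\dots,\nu-1$ followed by $\theta|_{I_1},\dots,\theta|_{I_{i-1}}$, labelled by $f$. Let $\pi_\nu(\theta,i)$ be the prediction for the query $\theta|_{I_i}$, and put
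$$\phi_\nu(\theta,i)=\psi\big(\theta|_{I_i},\pi_\nu(\theta,i)\big).$$
The function $\phi_\nu$ is determined by $\mathcal F_{\nu-1}$. Define
$$X_\nu=\mathbb E_u\,\psi(u,\hat f_\nu(u))=\mathbb E_u\,\phi_\nu(\theta_\nu[u],i_\nu),$$
$$Y_\nu=\frac1b\sum_{i\le b}\Big[\phi_\nu(\theta_\nu,i)-\psi\big(\theta_\nu|_{I_i},f(\theta_\nu|_{I_i})\big)\Big].$$

Overwriting some coordinates of a uniform string with independent uniform bits leaves it uniform. So, for an independent uniform $u$, the pair $(\theta_\nu[u],i_\nu)$ is uniform and independent of $\mathcal F_{\nu-1}$. Each $\theta_\nu|_{I_i}$ is also uniform on $[N]$. Therefore
$$\mathbb E[X_\nu\mid\mathcal F_{\nu-1}]=\mathbb E_{\theta,i}\,\phi_\nu(\theta,i)=\mathbb E[Y_\nu\mid\mathcal F_{\nu-1}]+\mu.$$

Thus $X_\nu-Y_\nu-\mu$ is a martingale difference sequence with values in an interval of length $3$. By the Azuma–Hoeffding inequality [9], its average exceeds $\varepsilon/2$ with probability at most
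$$\exp(-R\varepsilon^2/18)\le p^2\le p/4.$$

Now apply Lemma 4.2 to the concatenation of the $R$ blocks, which has length $Rb\ge Ch\ge16\varepsilon^{-2}\ln K$. It gives $\frac1R\sum_\nu Y_\nu\le\varepsilon/2$ for every seed. Adding the two bounds proves (4). ∎

### A.4 Proof of Lemma 4.4

We use a standard moment argument.

**Lemma A.1.** There is an absolute constant $C_0$ for which the following holds. Let $q\ge2$ be even, and let $\Gamma$ have $M$ rows and $2q$-wise independent uniform sign entries. Let $V$ be a fixed subspace of dimension $e$, and suppose $M\ge C_0\rho(e+q)$. Then, with probability at least $1-e\rho^{-q/2}$,
$$\big|\,\|\Gamma v\|^2/M-\|v\|^2\big|\le\|v\|^2/100\quad\text{for all }v\in V.$$

*Proof.* Let the columns of $O$ be an orthonormal basis of $V$, and let $Z=O^\top\Gamma^\top\Gamma O/M-I$.

First suppose the signs are fully independent. Then the rows of $\Gamma O$ are independent, centered and isotropic, with subgaussian norm bounded by an absolute constant. By [21, Theorem 4.6.1 and (4.22)], for every $t\ge0$, with probability at least $1-2\exp(-t^2)$,
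$$\|Z\|\le C_1\max\{\kappa,\kappa^2\},\qquad\kappa=(\sqrt e+t)/\sqrt M,$$
where $C_1$ is absolute. Integrating this tail bound gives
$$(\mathbb E\|Z\|^q)^{1/q}=O\big(\sqrt{(e+q)/M}\big)\le\frac1{100\sqrt\rho}$$
when $C_0$ is large. Hence $\mathbb E\operatorname{tr}Z^q\le e\,(100\sqrt\rho)^{-q}$.

The trace is a polynomial of degree at most $2q$ in the signs, so this last bound also holds under $2q$-wise independence. Since $\|Z\|^q\le\operatorname{tr}Z^q$, Markov's inequality finishes the proof. ∎

By the choice of $q$, we have $\tau\rho^{-q/2}\le p/4$. Part (b) follows from (5) and Lemma A.1, applied to the first $a$ rows of $\Xi$. For part (c), condition on $T$. The entries of $Q$ occupy distinct positions of $\Xi$, so Lemma A.1 applies with $\Gamma=Q^\top$ and $V=\mathbb R^{|T|}$.

For part (a), let $J\subseteq[n']$ have $1\le|J|\le4$, and put $\beta_J=\mathbb E_u\prod_{j\in J}\Xi_{uj}$. By $4q$-wise independence, $\beta_J$ has the same $q$th moment as an average of $N$ independent signs. That moment is at most $(q/N)^{q/2}$. There are at most $(n')^4$ sets $J$, and $N\ge10^4q\rho(n')^8$. So the probability that some $|\beta_J|$ exceeds $1/(100(n')^2)$ is at most
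$$(n')^4\left(\frac{10^4q(n')^4}{N}\right)^{q/2}\le\rho^{-q/2}\le p/4.$$

Outside this event, expanding the powers and using $\|v\|_1^2\le n'\|v\|^2$ gives
$$\big|\mathbb E_ug_v(u)^2-\|v\|^2\big|\le\frac{\|v\|_1^2}{100(n')^2}\le\frac{\|v\|^2}{100},$$
$$\mathbb E_ug_v(u)^4\le3\|v\|^4+\frac{\|v\|_1^4}{100(n')^2}\le4\|v\|^4.\qquad∎$$

### A.5 Proof of Lemma 4.5

By (c) and (3), the decoder has the true values of $f$ on $T$. Write $\Delta=\operatorname{dist}(\tilde x,S)$, $s=s_P$ and $\sigma=\sigma_P$. By (b) and the minimality of $s$,
$$0.99\|\tilde x-s\|^2\le\sigma^2\le1.01\Delta^2. \tag{6}$$

If $\sigma>0$, then (a) and (6) give
$$\mathbb E_u\psi_P(u,f(u))\le\frac{1.01\|\tilde x-s\|^2}{10^4\sigma^2}\le1.03\cdot10^{-4}.$$
If $\sigma=0$, then $s=\tilde x$ and this expectation is zero. In both cases, (4) gives
$$\mathbb E_{\nu,u}\psi_P(u,\hat f_\nu(u))\le\alpha.$$

So the pairs $(\nu,u)$ at which the test equals $1$ form a fraction at most $\alpha$ of all pairs. At every other pair,
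$$(\hat f_\nu(u)-g_s(u))^2=10^4\sigma^2\,\psi_P(u,\hat f_\nu(u)).$$
Hence $\operatorname{err}(\hat x)^2\le\operatorname{err}(s)^2\le1.2\sigma^2$.

Let $v=\hat x-s$, and let $E$ be the union of the sets trimmed in $\operatorname{err}(\hat x)$ and $\operatorname{err}(s)$. The triangle inequality on the complement of $E$ gives
$$\mathbb E_{\nu,u}\big[g_v(u)^2\mathbf 1_{E^c}\big]\le4.8\sigma^2.$$
The set $E$ has density at most $2\alpha$. By (a) and the Cauchy–Schwarz inequality,
$$\mathbb E_{\nu,u}\big[g_v(u)^2\mathbf 1_{E^c}\big]\ge\big(0.99-2\sqrt{2\alpha}\big)\|v\|^2\ge0.95\|v\|^2.$$

With (6), these bounds give $\|v\|\le2.3\Delta$ and $\|s-\tilde x\|\le1.1\Delta$. Therefore $\|\hat x-\tilde x\|\le4\Delta$. ∎

### A.6 Proof of Theorems 1.1 and 1.2

*ReLU networks.* We count regions as in [3]. At most $c$ hyperplanes divide $\mathbb R^k$ into at most $\sum_{i\le k}\binom ci\le(c+1)^k$ closed cells. On a polyhedron where the first $j$ layers are affine, each node of the next layer contributes at most one hyperplane. By induction, $\mathbb R^k$ is covered by at most $(c+1)^{kd}$ polyhedra on which $G$ is affine. Their images are polyhedra of dimension at most $k$. Thus $S=G(\mathbb R^k)$ has complexity at most $H=k+kd\ln(c+1)$.

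*Lipschitz generators.* The ball of radius $r$ in $\mathbb R^k$ contains a $\delta/(4L)$-net with at most $(1+8Lr/\delta)^k$ points. Its image $S$ has complexity at most $H=k\ln(1+8Lr/\delta)$, and
$$\operatorname{dist}(x^*,S)\le\min_{\|z\|\le r}\|G(z)-x^*\|+\delta/4.$$

In both cases $H$ depends only on the numerical parameters. Apply Lemma 4.1 and Theorem 4.6 with $\rho=2$, and let $\hat z$ be a preimage of $\hat x$. For the shorter seed, take $\rho=\lceil n^{\gamma/2}\rceil$. ∎

### A.7 Proof of Theorem 1.3

(a) Let the matrices be $A_1,\dots,A_D$, and choose unit vectors $v_i\in\ker A_i$. Each set $\{w:A_iw\in\operatorname{span}(A_iv_j)\}$ is a proper subspace, because $A_i$ has rank at least $2$. Choose $w$ outside all of these subspaces, with $\|w\|<\delta/6$.

Put $r_0=4\delta/L$. A maximal $2r_0$-separated subset of the ball of radius $r$ is a $2r_0$-cover of it. By comparing volumes, it has at least $(r/2r_0)^k\ge D$ points. Take $z_1,\dots,z_D$ from this subset, and define
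$$G(z)=w+\sum_{i\le D}\Big(1-\frac{\|z-z_i\|}{r_0}\Big)_+(3\delta v_i-w).$$
Each summand is $L$-Lipschitz, and the summands are nonzero on disjoint open balls. So $G$ is $L$-Lipschitz. Since $r_0\le r$, the ball of radius $r$ contains a point at distance exactly $r_0$ from $z_1$, and $G=w$ at that point.

Take $x^*=0$. The right side of (1) is at most $6\|w\|+2\delta<3\delta$. When $A=A_i$, the least squares objective is zero at $z_i$. Every point of the range has the form $(1-t)w+3\delta tv_j$ with $0\le t\le1$. By the choice of $w$, such a point can lie in $\ker A_i$ only if $t=1$. So every least squares solution has error exactly $3\delta$.

(b) Let $e=\lfloor(n-k)/m\rfloor$. The $\min\{D,ke\}$ most likely matrices have total probability at least $\min\{1,ke/D\}$. Divide them into $k$ groups, each of size at most $e$. The common kernel of each group has dimension at least $k$. We can therefore choose orthonormal $v_1,\dots,v_k$ with $v_i$ in the common kernel of group $i$.

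Let $G(z)=L\sum_iz_iv_i$. Take $\eta=0$ and $x^*=G(z)$, with $z$ uniform in $\{\pm r/\sqrt k\}^k$. Suppose $A$ belongs to group $i$. Changing the sign of $z_i$ leaves $y$ unchanged and moves $x^*$ by $2Lr/\sqrt k>2\delta$. So, given any such seed, the decoder's error exceeds $\delta$ with probability at least $1/2$.

It follows that $p\ge\frac12\min\{1,ke/D\}$. Since $p<1/2$, this gives $D\ge ke/(2p)$. ∎
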